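# Policy Adaptation under Hidden Confounding: Colliders Determine the Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that uses only invariant covariates can be moved to a new environment without exploration, but it may be far from optimal there. We determine how much exploration is needed to learn the optimal policy of a new environment when earlier environments have been observed. We consider contextual bandits generated by structural causal models with arbitrary mechanisms and hidden confounders, in which some covariates take arbitrarily many values. For every causal graph in which the environment can change the conditional reward, the minimax regret over $T$ rounds is of exact order $T^{1/2+1/(2c)}$. Here $c$ counts the colliders between the environment and the nearest many-valued covariate. The rate is attained by a spectral algorithm that does not know the graph. It cannot be improved by an agent that knows the entire model. In contrast, an agent that retains only invariant information has linear regret whenever $c$ is finite.

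## 1 Introduction

A treatment rule developed in several hospitals may have to be deployed in another one. If hidden variables influence both the covariates and the reward, the best rule can differ between hospitals even when the reward mechanism does not. Saengkyongam, Thams, Peters and Pfister (2021) address this problem by using only covariates whose relation to the reward is invariant. They give conditions under which the best such policy is worst-case optimal.

Once the policy is deployed, new rewards arrive and the agent can try to do better. The first open direction in that paper asks whether invariance information lets the agent adapt with less exploration. The broader hypothesis that local changes of causal mechanisms permit fast adaptation motivates much of causal machine learning (Bengio et al., 2020; Schölkopf et al., 2021).

Hidden confounding appears to defeat this hypothesis. Suppose that only one binary covariate changes its mechanism. The new mechanism is an arbitrary function of a hidden variable, so it has infinitely many parameters. It can also change the best action for every value of every other covariate. We show that fast adaptation is nevertheless possible, and that its exact speed can be read off the graph.

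We make three contributions. First, we prove that the minimax regret is of order
$$T^{\frac12+\frac1{2c}},$$
where $c$ is a graphical quantity that we call the collider distance. The possible rates are $T,\ T^{3/4},\ T^{2/3},\ T^{5/8},\dots$ and $\sqrt T$, and all of them occur. Second, we show that invariant information alone gives linear regret for every finite $c$. What the agent must retain is how the non-invariant part has varied. We prove that the graph forces this variation to have a polynomially decaying spectrum. Third, we give an algorithm that attains the optimal rate, without logarithmic factors and without knowing the graph.

Section 2 introduces the model and the objective. Section 3 defines the collider distance and states the main theorem. Section 4 presents the spectral bound and the algorithm. All proofs are in Appendix A.

### 1.1 Related Work

Several papers use invariance for adaptation. Saengkyongam et al. (2024) use invariant treatment effects for few-shot policy learning. Lazzaretto et al. (2026) show that, in linear bandits, an invariant subspace reduces the dimension appearing in the regret. Kostin et al. (2026) study when invariant sets help supervised adaptation in finite samples. In our setting the non-invariant part has unbounded dimension, and no parametric form is available.

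Transportability has been used to initialize or constrain bandit algorithms (Zhang and Bareinboim, 2017; Bellot et al., 2023; Park and Lee, 2025). These methods use a known graph to constrain the rewards of the new environment. Jalaldoust and Bareinboim (2025) obtain fast adaptation without a known graph, but exclude hidden confounders. Proxy methods allow confounding under completeness assumptions (Tsai et al., 2024). We need neither a known graph nor proxies.

Learning a subspace from earlier tasks is a standard approach to lifelong learning (Balcan et al., 2015) and latent bandits (Kausik et al., 2024). These papers assume a shared low-dimensional structure. Udell and Townsend (2019) derive approximate low rank from smoothness in latent variables. We derive it from the causal graph, with a sharp exponent and without smoothness. The rate $T^{3/4}$ also appears for linear rewards with known features of bounded norm (Abe and Long, 1999). We are not aware of an earlier graphical characterization of the cost of adaptation under unrestricted hidden confounding.

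### 1.2 Contextual Bandits and Regret

In each round in environment $e$, the agent sees a fresh context $X=(X^1,\dots,X^d)\in\mathcal X$ with mass function $p^e$. It chooses one of $K\ge2$ actions $A$ and receives a reward $R\in[0,1]$. Write $Q^e(x,a)=\mathbb E^e[R\mid X=x,A=a]$. The regret over $T$ rounds is
$$\operatorname{Reg}_T(e)=\mathbb E\sum_{t=1}^T\Big(\max_a Q^e(X_t,a)-Q^e(X_t,A_t)\Big).$$
The benchmark is thus the best policy for $e$ among all policies, invariant or not.

The *observable law* of $e$ consists of $p^e$ and the conditional law of $R$ given $(X,A)$. It is identified from data logged under any policy $\pi(a\mid x)$ with full support.

## 2 A Causal Framework for Adaptation

We use the multi-environment structural causal models of Saengkyongam et al. (2021), and distinguish covariates by how many values they may take.

**Setting 1.** Let $\mathcal G$ be a directed acyclic graph on the environment node $e$, the covariates $X^1,\dots,X^d$, finitely many hidden nodes, $A$ and $R$. The node $e$ has no parents, and $R$ has no children. The parents of $A$ are the covariates, and its only child is $R$. Each covariate is designated as *simple* or *rich*.

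A *model* computes each covariate, each hidden variable and the reward as a measurable function of its parents and its own noise variable. The noise variables are independent, and their laws do not depend on $e$. Simple covariates take at most $n$ values, for a fixed $n\ge2$. Rich covariates take values in finite sets of arbitrary size. Hidden variables and noise variables take values in arbitrary standard Borel spaces.

A rich covariate may represent a whole block of measurements, such as a genotype or an image. We require the following quantitative form of common support.

**Assumption 1.** There is a known $C\ge1$ such that $0<p^e(x)\le C\,p^f(x)$ for all contexts $x$ and all environments $e,f$.

Throughout, $\lesssim$ and $\asymp$ hide constants that depend only on $d,n,K$ and $C$. They do not depend on $|\mathcal X|$, the hidden variables or the mechanisms.

Call a directed path *hidden* if all its interior nodes are hidden. For a node $v$ that is a covariate or $R$, we use the following terms.

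- The set $\operatorname{pa}(v)$ consists of the covariates with a hidden path to $v$.
- The node $v$ is *shifted* if there is a hidden path from $e$ to $v$.
- The set $\Lambda(v)$ consists of the noise of $v$ and the noises of all hidden nodes with a hidden path to $v$.

For two such nodes $v\ne w$, write $v\leftrightarrow w$ if $\Lambda(v)\cap\Lambda(w)\ne\varnothing$. The *district* $D$ of the reward is the connected component of $R$ under $\leftrightarrow$.

Substituting the hidden assignments gives the *reduced form* of the model (compare Evans, 2016). In it, $v$ is a function of $X^{\operatorname{pa}(v)}$ and $\Lambda(v)$, of $e$ if $v$ is shifted, and of $A$ if $v=R$. Conversely, every such system comes from a model on $\mathcal G$: let each hidden node record all its arguments.

### 2.1 The Cost of Adaptation

**Definition 1 (Minimax Regret of Adaptation).** Let $e_0,e_1,\dots,e_L$ be environments of one model. For $\ell=1,\dots,L$, the agent is deployed in $e_\ell$ for $T$ rounds. Before this deployment it receives the observable laws of $e_0,\dots,e_{\ell-1}$, but no information about $e_\ell$. We set
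$$\mathfrak R(T,L)=\inf_{\text{agents}}\ \sup\ \frac1L\sum_{\ell=1}^L\operatorname{Reg}_T(e_\ell).$$
The supremum is over all models on $\mathcal G$ satisfying Assumption 1 and all sequences of environments.

This describes a situation in which past environments have large logs and the new one has none. Remark 1 in Section 4.3 replaces the exact laws by estimates.

The sequence of environments is arbitrary. If the environments are instead i.i.d., a bound on the average also bounds the expected regret in a single new environment: draw $\ell$ uniformly and treat the new environment as $e_\ell$.

## 3 Collider Distance and Minimax Regret

**Definition 2 (Collider Distance).** The *collider distance* $c$ is the smallest $k\ge1$ for which there are distinct nodes $v_1\leftrightarrow\cdots\leftrightarrow v_k$ in $D$ and a rich covariate $Z$ such that $v_1$ is shifted and
$$Z=v_k,\qquad Z\in\operatorname{pa}(v_k),\qquad\text{or}\qquad Z\leftrightarrow v_k.$$
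If there is no such $k$, we set $c=\infty$.

In the last two cases, $v_1,\dots,v_k$ are the colliders on a walk from $e$ to $Z$. The value of $c$ can be found by breadth-first search.

For comparison, Saengkyongam et al. (2021) call a set $S$ of covariates *$d$-invariant* if it $d$-separates $e$ from $R$ once the edges from the other covariates into $A$ are deleted.

**Example 1.** Let $Z$ be the only rich covariate.

(a) The running example of Saengkyongam et al. (2021) has the graph $e\to X^1\leftarrow U\to R$ and $e\to Z\to R$, with $U$ hidden. The chain $X^1\leftrightarrow R$ gives $c=2$.

(b) Replacing $e\to Z$ by $U\to Z$ in (a) gives $c=1$.

(c) For $k\ge2$, consider $e\to X^1\leftrightarrow\cdots\leftrightarrow X^{k-1}\leftrightarrow R\leftarrow Z$, with a separate hidden variable for each $\leftrightarrow$. Then $c=k$.

In all three cases $\{Z\}$ is $d$-invariant and the set of all covariates is not.

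We first show that invariant information does not permit sublinear regret.

**Proposition 1.** *Assume Setting 1 and $c<\infty$. Consider an agent that enters a new environment knowing only the graph, the new context distribution and the observable law of one other environment. For every $T$, there is a model satisfying Assumption 1 in which its regret is at least $T/4$.*

*Proof.* See Appendix A.6.

These inputs determine all $d$-invariant sets and their conditional reward laws. They also determine every other functional of the observable law that the graph forces to be invariant. An agent that retains only such information therefore has linear regret, however many environments it has seen. Our main result shows what is possible when the agent retains more.

**Theorem 1.** *Assume Setting 1 and Assumption 1, and let $L\ge T\ge1$. If $D$ contains no shifted node, then $\mathfrak R(T,L)=0$. Otherwise, with $1/\infty=0$,*
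$$\mathfrak R(T,L)\asymp T^{\frac12+\frac1{2c}}.$$
*In the latter case, the following statements also hold.*

*(i) Algorithm 2 attains the upper bound. It knows neither the graph nor which covariates are rich.*

*(ii) The lower bound holds for every $L$, and even for an agent that knows the model and lacks only the identity of the current environment. It holds with i.i.d. environments that all have the same context distribution.*

*Proof.* See Appendices A.4 and A.5.

The zero-regret case is the one in which Saengkyongam et al. (2021) show that pooling the environments is optimal. The remaining cases are all non-invariant, and the theorem ranks them. In Example 1, the regret is of order $T^{3/4}$ in (a), linear in (b), and of order $T^{1/2+1/(2k)}$ in (c). The theorem does not require a $d$-invariant set to exist.

## 4 Learning to Adapt

### 4.1 Spectral Decay across Environments

To keep probabilities away from zero, the agent replaces each reward by a draw $Y\sim\operatorname{Bernoulli}((1+R)/3)$. Write $z=(x,a,y)$, and let $P^e(y\mid x,a)\in[1/3,2/3]$ be the conditional law of $Y$.

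A *weighting rule* $s$ consists of an ordering of the covariates and a subset $S\subseteq\{1,\dots,d\}$. It splits the context distribution as $p^e=q_s^e\,o_s^e$, where
$$q_s^e(x)=\prod_{j\in S}p^e(x^j\mid x^{<j}),\qquad o_s^e(x)=\prod_{j\notin S}p^e(x^j\mid x^{<j}).$$
Here $x^{<j}$ denotes the coordinates preceding $j$ in the ordering. Using the superscript $0$ for $e_0$, define
$$h_s^e(z)=\frac{q_s^e(x)}{q_s^0(x)}\,P^e(y\mid x,a),\qquad \|h\|^2=\sum_z p^0(x)h(z)^2.\tag{1}$$
Distances and eigenvectors refer to this norm unless stated otherwise.

For every rule, $h_s^e$ is computable from observable laws, and maximizing $h_s^e(x,a,1)$ over $a$ gives an optimal action. With $B=C^{2d}$, Assumption 1 implies
$$o_s^e/o_s^0\in[1/B,B],\qquad h_s^e\in\mathcal I:=[1/(3B),B].\tag{2}$$

Let $s^*$ be a rule with a topological ordering and $S=D\setminus\{R\}$. Under this rule, the environments lie close to a low-dimensional space.

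**Theorem 2.** *Assume Setting 1 and Assumption 1, and put $N=2Kn^d$. If $2\le c<\infty$, then for all $e_1,\dots,e_L$ and every integer $r\ge1$ there is a linear space $W$ with*
$$\dim W\le Nr,\qquad \frac1L\sum_{\ell=1}^L\operatorname{dist}\big(h_{s^*}^{e_\ell},W\big)^2\le BN\,r^{1-c}.$$
*If $c=\infty$, a space of dimension at most $N$ contains all $h_{s^*}^e$.*

*Proof.* See Appendix A.1.

The proof fixes the values of the simple covariates. Each layer of colliders then acts as an integral operator between two independent groups of noise variables. After normalization, its Hilbert–Schmidt norm is bounded, however large the hidden state spaces are. The environment reaches the rich covariates through $c$ such operators, so the singular values of their product decay like $j^{-c/2}$.

### 4.2 Estimation under an Unknown Context Shift

Fix a rule and drop it from the notation. Let $V$ be a subspace of the span of the differences $h^f-h^0$ over environments $f$, and put $H=h^0+V$. For a policy $\pi$ with full support, define
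$$\langle g,h\rangle_\pi=\sum_z p^0(x)\pi(a\mid x)g(z)h(z).$$
Let $[u]$ denote $u$ clipped pointwise to $\mathcal I$, and put $M=9B^4$.

The factor $o^e$ is unknown and may be too complex to estimate. The following stochastic likelihood ascent does not need it.

> **Algorithm 1: Estimating $h^e$**
>
> **Input:** $H=h^0+V$, a policy $\pi$, and observations $z_0,\dots,z_{m-1}$ drawn independently in $e$ under $\pi$.
>
> 1. Choose a $\langle\cdot,\cdot\rangle_\pi$-orthonormal basis $(\psi_i)$ of $V$, and set $u_0=h^0$.
> 2. For $t=0,\dots,m-1$, set
> $$u_{t+1}=u_t+\frac{4M}{t+8M^4}\sum_i\Big(\frac{\psi_i(z_t)}{[u_t](z_t)}-\langle\psi_i,u_t-[u_t]\rangle_\pi\Big)\psi_i.$$
>
> **Output:** $\hat h=u_m$.

**Lemma 1.** *Assume Setting 1 and Assumption 1, and let $\beta=\operatorname{dist}(h^e,H)$. Then*
$$\mathbb E\|\hat h-h^e\|_\pi^2\lesssim\beta^2+\frac{1+\dim V}{m}.$$

*Proof.* See Appendix A.2.

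### 4.3 Algorithm for Policy Adaptation

The agent does not know $s^*$. It selects the rule under which the past environments have the smallest effective dimension, and keeps their leading principal components. It then explores by inverse gap weighting (Abe and Long, 1999), using epochs as in Simchi-Levi and Xu (2022).

For each rule $s$, let $g_s^i=h_s^{e_i}-h_s^0$ and define
$$\Sigma_s(\ell)=\frac TL\sum_{i=1}^{\ell}g_s^i\otimes g_s^i,\qquad \nu_s(\ell)=\operatorname{tr}\Big(\Sigma_s(\ell)\big(\Sigma_s(\ell)+I\big)^{-1}\Big).$$

> **Algorithm 2: Deployment in environment $e_\ell$**
>
> **Input:** $C,T,L$ and the observable laws of $e_0,\dots,e_{\ell-1}$.
>
> 1. Select a rule $s$ minimizing $\nu_s(\ell-1)$, and set $\lambda=1+\nu_s(\ell-1)$.
> 2. Let $V$ be spanned by the eigenvectors of $\Sigma_s(\ell-1)$ with eigenvalue at least $1$. Set $H=h_s^0+V$ and $\hat h_0=h_s^0$.
> 3. For epochs $j=0,1,\dots$, stopping after $T$ rounds in total:
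>    - Set $\gamma_j=\sqrt{2^j/\lambda}$ and $\hat\Gamma_j(x,a)=\max_b\hat h_j(x,b,1)-\hat h_j(x,a,1)$.
>    - For each $x$, choose one action with $\hat\Gamma_j(x,a)=0$. Give every other action probability $\pi_j(a\mid x)=1/(K+\gamma_j\hat\Gamma_j(x,a))$, and give the chosen action the remaining probability.
>    - Play $\pi_j$ for $2^j$ rounds. Apply Algorithm 1 to these rounds to obtain $\hat h_{j+1}$.

There are $d!\,2^d$ rules. For fixed $d$, the running time is polynomial in $|\mathcal X|,K,L$ and $T$. The next bound holds whichever rule is selected.

**Proposition 2.** *Assume Setting 1 and Assumption 1. With $\beta=\operatorname{dist}(h_s^{e_\ell},H)$, Algorithm 2 satisfies*
$$\operatorname{Reg}_T(e_\ell)\lesssim\sqrt{\lambda T}+\frac{T^{3/2}\beta^2}{\sqrt\lambda}.$$

*Proof.* See Appendix A.3.

The same arguments give the rate for few-shot prediction.

**Corollary 1.** *In the setting of Theorem 1, suppose that $D$ contains a shifted node. Let the agent estimate $Q^{e_\ell}$ from $T$ rounds with uniformly random actions. The minimax value of*
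$$\frac1L\sum_{\ell=1}^L\mathbb E\sum_{x,a}p^{e_\ell}(x)\big(\hat Q_\ell(x,a)-Q^{e_\ell}(x,a)\big)^2$$
*is of order $T^{-(1-1/c)}$.*

*Proof.* See Appendix A.7.

This is the classical rate for estimating a function of one variable with smoothness $(c-1)/2$. Each additional collider is thus worth half a derivative.

**Remark 1 (Estimated Laws).** The upper bounds remain valid if each past environment is represented by a mass function $\hat p^e$ and a function $\hat Q^e\in[0,1]$ with
$$|\hat p^e/p^e-1|\le\tfrac12T^{-1/2},\qquad|\hat Q^e-Q^e|\le T^{-1/2}.$$
Appendix A.8 gives the argument. Suppose that every context–action pair is logged with probability at least $p_{\min}$. By Chernoff bounds, $O(T\log(TLK|\mathcal X|)/p_{\min})$ logged rounds per past environment give this accuracy with probability at least $1-1/T$. The size of the context space therefore affects the amount of past data, but not the regret in the new environment.

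## 5 Conclusion

We have determined the minimax regret of adapting to a new environment for every causal graph, with no restriction on the hidden confounders. The collider distance grades the failure of invariance and fixes the exponent of the regret. When it is finite, invariant information alone leaves the regret linear, while the principal directions of past variation suffice for the optimal rate.

Three questions remain open. Our constants grow quickly with the number $d$ of covariate blocks, and we have not optimized them. We show that $L=T$ environments suffice, whereas Proposition 1, applied to the first deployment, shows only that $L\gtrsim T^{1/2-1/(2c)}$ is necessary for finite $c$. Finally, it would be useful to replace simple covariates by continuous ones with smooth mechanisms.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

We use Hölder's inequality for Schatten classes (McCarthy, 1967) in the following form. If $M_0,\dots,M_{c-1}$ are Hilbert–Schmidt operators, then the singular values $\mu_1\ge\mu_2\ge\cdots$ of their product satisfy
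$$\sum_j\mu_j^{2/c}\le\prod_{i=0}^{c-1}\|M_i\|_{\mathrm{HS}}^{2/c}.\tag{3}$$
We drop $s^*$ from the notation. The proof has four steps.

**Step 1: Factorization.** This step is the district factorization of Tian and Pearl (2002). Fix $e$ and $z=(x,a,y)$. For a covariate $v$, let $k_v$ be the indicator that its reduced assignment, evaluated at $x^{\operatorname{pa}(v)}$, returns $x^v$. Let $k_R$ be the conditional probability of $Y=y$ given the reward returned at $(x^{\operatorname{pa}(R)},a)$. Each $k_v$ lies in $[0,1]$ and depends on the noise only through $\Lambda(v)$.

Nodes inside and outside $D$ share no noise. Hence, for every initial segment $J$ of the ordering,
$$p^e(x^J)=\mathbb E\prod_{v\in J}k_v=\Big(\mathbb E\prod_{v\in J\cap D}k_v\Big)\Big(\mathbb E\prod_{v\in J\setminus D}k_v\Big).$$
Dividing consecutive identities and telescoping gives the first two formulas below. Including $k_R$ gives the third:
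$$q^e(x)=\mathbb E\prod_{v\in D\setminus\{R\}}k_v,\qquad o^e(x)=\mathbb E\prod_{v\notin D}k_v,\qquad q^0(x)h^e(z)=\mathbb E\prod_{v\in D}k_v.\tag{4}$$

If no node of $D$ is shifted, then (4) shows that $q^e$, $h^e$ and hence $Q^e$ do not depend on $e$. Assume from now on that $D$ contains a shifted node.

A *cell* is a set of points $z$ obtained by fixing $a$, $y$ and all simple covariates. There are at most $N$ cells. If $c=\infty$, no rich covariate belongs to $D$ or to $\operatorname{pa}(v)$ for any $v\in D$. By (4), every $h^e$ is then constant on cells, which proves the last claim. Now let $2\le c<\infty$ and fix a cell.

**Step 2: Layers.** Let $D_i$ be the set of nodes at $\leftrightarrow$-distance $i$ from the shifted nodes of $D$. Definition 2 has two consequences.

- All covariates in $D_0,\dots,D_{c-1}$ are simple.
- For $v\in D_0\cup\dots\cup D_{c-2}$, all covariates in $\operatorname{pa}(v)$ are simple.

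For $0\le i\le c-2$, let $\xi_i$ collect the noise variables used by $D_i$ and by no earlier layer. Let $\xi_{-1}=e_\ell$, with $\ell$ uniform on $\{1,\dots,L\}$ and independent of the noise. The $\xi_i$ are independent.

A noise variable is used by at most two layers, which must be consecutive. Only $D_0$ depends on the environment. Within the cell, therefore,
$$F_i:=\prod_{v\in D_i}k_v\in[0,1]\qquad(0\le i\le c-2)$$
is a function of $(\xi_{i-1},\xi_i)$ alone. In particular, it does not depend on $z$.

Among the groups $\xi_i$, the later layers use only $\xi_{c-2}$. Define
$$F(\xi_{c-2},z)=\mathbb E\Big[\prod_{i\ge c-1}\prod_{v\in D_i}k_v\,\Big|\,\xi_{c-2}\Big].$$
Then (4) becomes
$$q^0(x)h^e(z)=\mathbb E[F_0\cdots F_{c-2}F\mid\xi_{-1}=e].\tag{5}$$

Let $b(x)$ be the expectation of the product of $k_v$ over the covariates in layers $i\ge c$. These layers do not use $\xi_{c-2}$, so $F\le b(x)$.

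By (4), $o^0(x)b(x)$ is the expectation, in environment $e_0$, of a product of indicators that includes $k_v$ for every rich covariate $v$. Fix the noise and the simple covariates. By acyclicity, exactly one value of the rich covariates satisfies their assignments. Thus
$$\sum_{z\in\text{cell}}o^0(x)b(x)\le1.\tag{6}$$

**Step 3: Normalized operators.** Set $m_{-1}=1$ and $m_i(\xi_i)=\mathbb E[m_{i-1}F_i\mid\xi_i]$, so that $m_i=\mathbb E[F_0\cdots F_i\mid\xi_i]$. Define the kernels
$$M_i=\frac{\sqrt{m_{i-1}}\,F_i}{\sqrt{m_i}}\quad(0\le i\le c-2),\qquad M_{c-1}=\frac{\sqrt{m_{c-2}}\,F}{q^0(x)},$$
with $M_i=0$ where $m_i=0$. We regard them as integral operators between $L^2$ spaces, giving each $\xi_i$ its own law and each $z$ in the cell the weight $p^0(x)$.

On $\{m_i=0\}$, the product $F_0\cdots F_i$ vanishes almost surely. Hence, by (5), the composition $M_0\cdots M_{c-1}$ has kernel $h^e(z)$.

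For $i\le c-2$, the inequality $F_i^2\le F_i$ gives
$$\|M_i\|_{\mathrm{HS}}^2\le\mathbb E\Big[\frac{m_{i-1}F_i}{m_i}\mathbf 1\{m_i>0\}\Big]\le1.$$
For the last kernel, (5) and (2) give $\mathbb E[m_{c-2}F]\le Bq^0(x)$. Using $F\le b(x)$ and (6), we obtain
$$\|M_{c-1}\|_{\mathrm{HS}}^2=\sum_{z\in\text{cell}}\frac{o^0(x)}{q^0(x)}\,\mathbb E[m_{c-2}F^2]\le B\sum_{z\in\text{cell}}o^0(x)b(x)\le B.$$

**Step 4: Truncation.** By (3), the singular values of the kernel $h^e(z)$ on the cell satisfy $\mu_j^2\le Bj^{-c}$. Projecting onto the first $r$ singular functions of $z$ leaves an average squared error of
$$\sum_{j>r}\mu_j^2\le Br^{1-c}.$$
Take $W$ to be the direct sum of these spaces over the cells. ∎

### A.2 Proof of Lemma 1

All norms and inner products in this proof are those indexed by $\pi$. Let $\bar h$ be the projection of $h^e$ onto $H$. Since $\|\cdot\|_\pi$ is dominated by the norm in (1), we have $\|\bar h-h^e\|\le\beta$.

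Put $\rho=o^e/o^0$. An observation has mass function $p^0(x)\pi(a\mid x)\rho(x)h^e(z)$. For every environment $f$,
$$\langle\rho,h^f\rangle=\sum_x o^e(x)q^f(x)=1,\tag{7}$$
because $o^eq^f$ is a product of conditional distributions along one ordering. Hence $\rho\perp V$.

Let $\alpha_t=4M/(t+8M^4)$, and let $P_V$ be the projection onto $V$. Given $u_t$, the direction $(u_{t+1}-u_t)/\alpha_t$ has mean
$$P_V\Big(\frac{\rho h^e}{[u_t]}-u_t+[u_t]\Big)=-P_V\Phi(u_t),\qquad\Phi(u):=\rho\Big(1-\frac{h^e}{[u]}\Big)+u-[u].$$
By (2), its total variance is at most $9B^2\,\mathbb E\sum_i\psi_i(z_t)^2\le M\dim V$.

The map $\Phi$ acts pointwise, is continuous and vanishes at $h^e$. Its slope is $\rho h^e/u^2$ inside $\mathcal I$ and $1$ outside. By (2), the slope lies in $[1/M,M]$. For $u\in H$, it follows that
$$\langle u-\bar h,\Phi(u)\rangle\ge\frac{\|u-\bar h\|^2}{M}-M\beta\|u-\bar h\|\ge\frac{\|u-\bar h\|^2}{2M}-\frac{M^3\beta^2}{2},$$
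and that
$$\|\Phi(u)\|^2\le M^2\big(\|u-\bar h\|^2+\beta^2\big).$$
Thus $a_t=\mathbb E\|u_t-\bar h\|^2$ satisfies
$$a_{t+1}\le\Big(1-\frac{\alpha_t}M+\alpha_t^2M^2\Big)a_t+(\alpha_tM^3+\alpha_t^2M^2)\beta^2+\alpha_t^2M\dim V.$$

Write $\tau=t+8M^4$ and $r=1+\dim V$. Since $\alpha_t\le1/(2M^3)$, there is a constant $C_0$, depending only on $M$, such that
$$a_{t+1}\le\Big(1-\frac2\tau\Big)a_t+C_0\Big(\frac{\beta^2}\tau+\frac r{\tau^2}\Big).$$
Also, $a_0\le\|h^0-h^e\|^2\le2B^2$. Induction, using $1/\tau-1/\tau^2\le1/(\tau+1)$, gives
$$a_t\le\max(C_0,16B^2M^4)\,\Big(\beta^2+\frac r\tau\Big).$$
The lemma follows from $\mathbb E\|u_m-h^e\|^2\le a_m+\beta^2$. ∎

### A.3 Proof of Proposition 2

Write $e=e_\ell$, and set
$$G(x,a)=h^e(x,a,1),\qquad\hat G_j(x,a)=\hat h_j(x,a,1),\qquad\Gamma(x,a)=\max_bG(x,b)-G(x,a).$$
By (1) and (2),
$$p^e(x)\Big(\max_bQ^e(x,b)-Q^e(x,a)\Big)\le3B\,p^0(x)\,\Gamma(x,a).\tag{8}$$

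Fix $x$ and suppress it. Define
$$\varphi_j=\max_a\Big(|\hat G_j(a)-G(a)|-\tfrac14\Gamma(a)\Big)\ge0,\qquad\delta_j=\sum_a\pi_j(a)\big(\hat G_{j+1}(a)-G(a)\big)^2.$$
The definition of $\varphi_j$ gives $|\max_a\hat G_j(a)-\max_aG(a)|\le\varphi_j$, and therefore
$$\tfrac34\Gamma(a)-2\varphi_j\le\hat\Gamma_j(a)\le\tfrac54\Gamma(a)+2\varphi_j.\tag{9}$$

The policy $\pi_j$ satisfies $\sum_a\pi_j(a)\hat\Gamma_j(a)\le K/\gamma_j$. With (9), this yields
$$\sum_a\pi_j(a)\Gamma(a)\le\tfrac43\big(K/\gamma_j+2\varphi_j\big).\tag{10}$$
It also satisfies $1/\pi_j(a)\le K+\gamma_j\hat\Gamma_j(a)$ for every $a$. Hence
$$|\hat G_{j+1}(a)-G(a)|\le\sqrt{\delta_j\big(K+\gamma_j\hat\Gamma_j(a)\big)}\le2\gamma_j\delta_j+\frac{K}{8\gamma_j}+\frac{\hat\Gamma_j(a)}8.$$
Applying (9) again, we obtain
$$\varphi_{j+1}\le\frac{\varphi_j}4+2\gamma_j\delta_j+\frac K{8\gamma_j}.\tag{11}$$

Let a bar denote expectation over the data and an independent $x\sim p^0$. Each retained eigenvalue contributes at least $1/2$ to $\nu_s(\ell-1)$, so $1+\dim V\le2\lambda$. Lemma 1, applied conditionally on the earlier epochs, gives $\bar\delta_j\lesssim\beta^2+\lambda2^{-j}$ for every completed epoch.

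Multiply (11) by $2^{j+1}$, take expectations and sum over all epochs but the last. Since $\varphi_0\le B$,
$$\sum_j2^j\bar\varphi_j\lesssim1+\sum_j2^j\Big(\frac1{\gamma_j}+\gamma_j(\beta^2+\lambda2^{-j})\Big).$$
Every epoch that starts has $2^j\le T$. Combining this with (8) and (10) gives
$$\operatorname{Reg}_T(e)\lesssim\sum_{j:\,2^j\le T}\Big(\sqrt{\lambda2^j}+\frac{2^{3j/2}\beta^2}{\sqrt\lambda}\Big)\lesssim\sqrt{\lambda T}+\frac{T^{3/2}\beta^2}{\sqrt\lambda}.\qquad∎$$

### A.4 Proof of Theorem 1: Upper Bound

If $D$ has no shifted node, Step 1 of Appendix A.1 shows that the greedy policy for $Q^{e_0}$ has zero regret. If $c=1$, the bound is trivial. Let $c\ge2$.

**Step 1: The effective dimension under $s^*$ is small.** For a positive semidefinite $\Sigma$, the operator $\Sigma(\Sigma+I)^{-1}$ is dominated by both $I$ and $\Sigma$. Splitting its trace along a subspace $W'$ and its orthogonal complement gives
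$$\nu_{s^*}(L)\le\dim W'+\frac TL\sum_{\ell=1}^L\operatorname{dist}(g_{s^*}^\ell,W')^2.$$
Take $W'=W+\operatorname{span}(h_{s^*}^0)$, with $W$ from Theorem 2. For finite $c$, use $r=\lceil T^{1/c}\rceil$. This yields
$$\lambda^*:=1+\nu_{s^*}(L)\lesssim T^{1/c}.\tag{12}$$

**Step 2: Approximation error increases the effective dimension.** Fix a rule $s$, and write $\eta=T/L\le1$, $g=g_s^\ell$ and $\Sigma=\Sigma_s(\ell-1)$. The Sherman–Morrison formula gives
$$\nu_s(\ell)-\nu_s(\ell-1)=\frac{\eta\|(\Sigma+I)^{-1}g\|^2}{1+\eta\langle g,(\Sigma+I)^{-1}g\rangle}\in[0,1].\tag{13}$$
The denominator is at most $1+\|g\|^2\le1+2KB^2$.

Suppose that $s$ is selected in deployment $\ell$, and denote the quantities in Proposition 2 by $\lambda_\ell$ and $\beta_\ell$. The eigenvalues of $\Sigma$ on $V^\perp$ are less than $1$. Therefore
$$\beta_\ell^2=\operatorname{dist}(g,V)^2\le4\|(\Sigma+I)^{-1}g\|^2\lesssim\frac LT\big(\nu_s(\ell)-\nu_s(\ell-1)\big).\tag{14}$$

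**Step 3: Summation.** By (13) and the choice of $s$,
$$\nu_s(\ell)\le\lambda_\ell\le\lambda^*.\tag{15}$$
Combining (14) and (15) gives
$$\frac{\beta_\ell^2}{\sqrt{\lambda_\ell}}\lesssim\frac LT\Big(\sqrt{\nu_s(\ell)}-\sqrt{\nu_s(\ell-1)}\Big).$$
The sequence $\nu_s(\ell)$ is nondecreasing. So, by (15), these differences sum to at most $\sqrt{\lambda^*}$ over the deployments that select $s$. The number of rules depends only on $d$. Proposition 2 and (12) now give
$$\frac1L\sum_{\ell=1}^L\operatorname{Reg}_T(e_\ell)\lesssim\sqrt{\lambda^*T}+\frac{T^{3/2}}L\cdot\frac LT\sqrt{\lambda^*}\lesssim T^{\frac12+\frac1{2c}}.\qquad∎$$

### A.5 Proof of Theorem 1: Lower Bound

We specify the model in reduced form. Each noise variable is a tuple of the independent random objects that we place in it. The construction combines parity masks, as in Shpitser and Pearl (2006), with the majority encoding used in random access codes (Ambainis et al., 2008).

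First let $c<\infty$, and take $v_1,\dots,v_c$ and $Z$ from Definition 2. Let $m$ be the smallest odd integer with $m\ge T^{1/c}$, so that $m\le3T^{1/c}$. The environments are vectors $\theta\in\{\pm1\}^m$, drawn independently and uniformly.

**Step 1: Masks.** Choose a spanning tree of $(D,\leftrightarrow)$. For each edge, place a fair sign in a noise variable shared by its endpoints. Let $w_v$ be the product of the signs on the edges at $v$. Then $\prod_{v\in D}w_v=1$. Rooting the tree at $R$ shows that the edge signs are in bijection with $(w_v)_{v\ne R}$, so the latter are independent fair signs.

Let $J$ be uniform on $\{1,\dots,m\}$. If $Z\leftrightarrow v_c$, place $J$ in a noise variable that they share. Otherwise, place it in the noise of $Z$. The covariate $Z$ reports $J$. In every case, $v_c$ has access to $J$.

Each $v\in D$ computes a sign $t_v$ that does not depend on the masks, and sets $\sigma_v=w_vt_v$. Each covariate in $D$ reports $\sigma_v$, so $Z$ reports $(\sigma_Z,J)$ if it belongs to $D$. All remaining covariates are independent fair signs. Label two actions by $\pm1$ and set
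$$R=\mathbf 1\{A=\sigma_R\}.$$

The reported signs are independent of $(J,(t_v)_{v\in D})$. Thus $X$ is uniform in every environment, and Assumption 1 holds. Moreover,
$$\sigma_R=\chi(X)\,\omega,\qquad\text{where}\quad\chi(X)=\prod_{v\in D\setminus\{R\}}\sigma_v,\quad\omega=\prod_{v\in D}t_v,\tag{16}$$
and $\mathbb E[\omega\mid X]=\mathbb E[\omega\mid J]$.

**Step 2: Signal.** Set $\zeta_0=\theta$. For $1\le i<c$, place a uniform vector $\zeta_i\in\{\pm1\}^m$ in a noise variable shared by $v_i$ and $v_{i+1}$. Define
$$t_{v_i}=\operatorname{sign}\langle\zeta_{i-1},\zeta_i\rangle\quad(1\le i<c),\qquad t_{v_c}=\zeta_{c-1}(J),$$
and let all other $t_v$ equal $1$. Only the shifted node $v_1$ uses $\theta$.

Let $S_m$ be a sum of $m$ independent fair signs, and put $\kappa=\mathbb E|S_m|/m$. Since $\mathbb ES_m^2=m$ and $\mathbb ES_m^4\le3m^2$, Hölder's inequality gives $\kappa\ge(3m)^{-1/2}$. By symmetry, for every coordinate $j$,
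$$\mathbb E\big[\operatorname{sign}\langle\zeta_{i-1},\zeta_i\rangle\,\zeta_i(j)\,\big|\,\zeta_{i-1}\big]=\kappa\,\zeta_{i-1}(j).$$
Integrating out $\zeta_{c-1},\dots,\zeta_1$ in turn gives $\mathbb E[\omega\mid J]=\kappa^{c-1}\theta_J$.

Set $\Delta=\frac14(3m)^{-(c-1)/2}$. Multiply $t_R$ by an independent sign with mean $\Delta/\kappa^{c-1}$, drawn from the noise of $R$. Then
$$Q^\theta(x,a)=\tfrac12\big(1+a\,\chi(x)\,\Delta\,\theta_J\big)\qquad(a=\pm1).\tag{17}$$
Any further actions have reward zero. Every suboptimal action therefore costs at least $\Delta$.

**Step 3: Testing.** We use Assouad's argument. Reveal $\omega$ after each round, which by (16) only helps the agent. The observations $(X_t,\omega_t)$ are then i.i.d. given $\theta$. Earlier environments are independent of $\theta$.

Flipping one coordinate of $\theta$ changes the law of $T$ observations by a Kullback–Leibler divergence of
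$$\frac Tm\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{3T\Delta^2}m\le\frac3{16}.$$
By Pinsker's inequality, the total variation distance is less than $1/2$. Hence every guess of a given coordinate $\theta_j$ is wrong with probability at least $1/4$.

The current context is independent of $\theta$ and of the past. By (17), playing optimally requires guessing $\theta_J$. The expected regret in each deployment is therefore at least
$$\frac{T\Delta}4\ge\frac{3^{1-c}}{16}\,T^{\frac12+\frac1{2c}}.$$
Since $c\le d+1$, the constant is bounded below in terms of $d$.

Finally, let $c=\infty$ and suppose that $D$ contains a shifted node $v$. Omit $Z$ and $J$, take $m=1$, and set $t_v=\theta$, with all other signs equal to $1$. Attenuate $t_R$ as above, with $\Delta=1/(4\sqrt T)$. Step 3 then gives regret at least $\sqrt T/16$. ∎

### A.6 Proof of Proposition 1

Use Step 1 of Appendix A.5 with $m=2T$ and two environments, $0$ and $1$. The model is indexed by a vector $g\in\{\pm1\}^m$. In environment $1$, set $t_{v_c}=g(J)$ and let all other $t_v$ equal $1$. In environment $0$, also multiply $t_{v_1}$ by an independent fair sign.

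The contexts are uniform in both environments. In environment $0$, the sign $\sigma_R$ is fair and independent of $X$. Thus the inputs of an agent entering environment $1$ do not depend on $g$.

In environment $1$, the action $\chi(X)g(J)$ earns reward $1$ and all others earn $0$. Draw $g$ uniformly. In each round, $J$ takes a new value with probability at least $1/2$, and the expected reward is then at most $1/2$. The regret averaged over $g$ is at least $T/4$, so the same holds for some $g$. ∎

### A.7 Proof of Corollary 1

Choose $H$ as in Algorithm 2, and run Algorithm 1 with the uniform policy. Set
$$\hat Q(x,a)=\frac{3[\hat h](x,a,1)}{[\hat h](x,a,0)+[\hat h](x,a,1)}-1.$$
This map is Lipschitz with a constant depending only on $B$, and it returns $Q^e$ when $\hat h=h^e$. By Lemma 1 and Assumption 1, the risk in $e_\ell$ is $\lesssim\beta_\ell^2+\lambda_\ell/T$. For $c\ge2$, equations (12), (14) and (15) bound the average risk by a constant times $\lambda^*/T\lesssim T^{1/c-1}$. For $c=1$ the bound is trivial.

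For the lower bound, use the model in Appendix A.5. For each $x$, the sign of $\chi(x)(\hat Q(x,1)-1/2)$ is a guess of $\theta_J$. It is wrong with probability at least $1/4$, and the error is then at least $\Delta/2$ by (17). The risk is thus at least $\Delta^2/16\asymp T^{1/c-1}$. ∎

### A.8 Proof of Remark 1

The true and estimated context distributions together satisfy Assumption 1 with constant $3C$. Run the algorithms with this constant, and define (1) relative to the estimated law of $e_0$. Identity (7) holds for all positive mass functions, so Lemma 1 and Proposition 2 are unaffected.

The change of reference multiplies all true functions $h_s^e$ by one fixed function that is bounded above and below. It changes the norm by a bounded factor. Theorem 2 therefore still holds up to a constant.

Each estimated function differs uniformly from the corresponding true function by $O(T^{-1/2})$. Hence (12) remains valid, and the right-hand side of (14) gains a term $O(1/T)$. This adds $O(\sqrt T)$ to the regret and $O(1/T)$ to the risk in Corollary 1. A failure event of probability $1/T$ adds at most $1$ to the regret and $O(1/T)$ to the risk. ∎
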